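\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cP{{\cal P}}
\def\cX{{\cal X}}
\def\cY{{\cal Y}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Rad{{\mathfrak R}}
\def\bd{\bar{\delta}}
\def\eps{\varepsilon}
\def\wh#1{\widehat{#1}}

\begin{document}

\title{The Minimax Excess Risk of Learning\\ From Compressed Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner observes the inputs of an i.i.d.\ training sample of size $n$ but receives only $B$ bits about the labels. For $B=nR$, Raginsky bounded the asymptotic excess risk in terms of a conditional distortion-rate function. We show that this penalty vanishes for every diverging bit budget, with no entropy condition on the distributions and even if the encoder does not see the inputs. We then find what replaces it at finite $n$ and $B$. For the absolute loss and an arbitrary hypothesis class, the minimax excess risk is, up to universal constants and one bit, the Rademacher complexity at sample size $n$ plus an entropy number of the class. If the encoder sees only binary labels, it is of the order of the Rademacher complexity at sample size $\min(n,B)$, for every nondegenerate class. In classification, the additive penalty $2D(R)$ becomes a factor $1/(1-2D(R))$ on the uncompressed minimax excess risk, and this factor is the best possible for such encoders.
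\end{abstract}

\section{Introduction and problem statement}
\label{sec:intro}

Consider an input $X\in\cX$ and a label $Y\in\cY$ whose joint distribution $P$ is known only to lie in a family $\cP$. Given a loss function $\ell:\cY\times\cY\to\R^+$ and a class $\cF$ of hypotheses $f:\cX\to\cY$, write
$$
L(f,P)=\E\,\ell(f(X),Y),\qquad L^*(\cF,P)=\inf_{f\in\cF}L(f,P).
$$
An agnostic learner uses $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ to select a hypothesis whose risk is close to $L^*(\cF,P)$.

We study this problem when the labels must cross a digital link. An \emph{$(n,B)$-scheme}, for positive integers $n$ and $B$, has two parts. An encoder produces a message $J$ with at most $2^B$ values, and a learner maps $(X^n,J)$ to some $\wh f_n\in\cF$. The scheme is \emph{informed} if $J$ may depend on $(X^n,Y^n)$, and \emph{blind} if $J$ depends on the sample only through $Y^n$. Operating at rate $R$ means $B=\lfloor nR\rfloor$, which we abbreviate to $nR$. The two terminals may share randomness independent of the sample. Our converses allow this, but our schemes are deterministic except in Theorem~\ref{thm:factor}.

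The informed model is due to Raginsky \cite{Rag07}. His main theorem assumes a uniform law of large numbers, a modulus of continuity $\eta$ for the loss, and Dobrushin's entropy condition on $\cP$. It yields schemes of rate $R$ with
\begin{equation}
\limsup_{n\to\infty}\E L(\wh f_n,P)\le L^*(\cF,P)+2\eta\big({\mathbb D}_{Y|X}(R,\cP)\big),
\label{eq:old}
\end{equation}
where ${\mathbb D}_{Y|X}(R,\cP)$ is the supremum over $\cP$ of the conditional distortion-rate function of $Y$ given $X$. The same paper asks for lower bounds and for the behavior of the \emph{minimax excess risk}
$$
\delta_n(B)=\inf\ \sup_{P\in\cP}\big[\E L(\wh f_n,P)-L^*(\cF,P)\big],
$$
where the infimum is over informed $(n,B)$-schemes. We write $\bd_n(B)$ for the same quantity over blind schemes, and $\delta_n(\infty)$ for its value without compression. Thus $\delta_n(\infty)\le\delta_n(B)\le\bd_n(B)$.

In this paper, we first remove the penalty from (\ref{eq:old}), together with Dobrushin's condition and the encoder's access to $X^n$ (Theorem~\ref{thm:zero}). This step is elementary, and it shows that the cost of compression must be measured at finite length. Our main results do so for every hypothesis class under the absolute loss, with no restriction on the distribution. Let $\Rad_k$ be the worst-case Rademacher complexity of $\cF$ and $e_B$ its $L_1$ entropy number. Theorem~\ref{thm:informed} states that
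$$
\max\{\Rad_n/8,\ e_{B+1}/4\}\le\delta_n(B)\le2\Rad_n+e_B .
$$
For binary labels, Theorem~\ref{thm:blind} states that
$$
\frac{\kappa}{640}\,\Rad_{\min(n,B)}\le\bd_n(B)\le2\Rad_{\min(n,B)},
$$
where $\kappa$ vanishes only if all hypotheses differ by constants. So $B$ bits computed from arbitrarily many labels are worth, up to a constant factor in the risk, no more than $B$ raw labels.

The assumptions are collected in Sec.~\ref{sec:assumptions}, and these three theorems are proved in Sec.~\ref{sec:results}. In Sec.~\ref{sec:example} we turn to classification, where we identify the exact role of the distortion-rate function and treat the low-noise case. Sec.~\ref{sec:discussion} lists what remains open.

\subsection{Related work}

The closest work is the sequel \cite{Rag09} to \cite{Rag07}. For bounded losses, it obtains zero penalty when the encoder sees the whole sample and $\cP$ is totally bounded in a seminorm determined by the loss class. For blind encoders, it bounds the excess risk by four times an operational distortion-rate function, which is positive in general. It gives no converse for the excess risk. Wei, Mary and Dupraz \cite{WMD24} removed the penalty for polynomial regression, and Zhu and Lafferty \cite{ZL} found the minimax risk of quantized estimation over Sobolev ellipsoids in Gaussian noise. Both concern particular well-specified models.

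Parametric estimation with a blind encoder goes back to Zhang and Berger \cite{ZB88} and Ahlswede and Burnashev \cite{AB90}. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS19} proved that estimating a single correlation from $B$ bits incurs an error of order $B^{-1/2}$, even with interaction. For one-way communication, Theorem~\ref{thm:blind} extends this principle to arbitrary function classes. Its proof borrows their idea of shifting a correlation by mixing in auxiliary samples. It also uses the representation of a compressed score as a conditional expectation \cite{BHO20}. The new step is Lemma~\ref{lm:posterior}, which controls the posterior mean in the convex order and thereby handles all scales of $\cF$ at once. Other borrowed ideas are credited where they are used.

\section{Assumptions}
\label{sec:assumptions}

As in \cite{Rag09}, we take $\cF$ to be countable, and we assume $|\cF|\ge2$. Countability serves only to ensure measurability, except in Theorem~\ref{thm:zero}(a). The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Let $\wh L_k(f)=k^{-1}\sum_{i\le k}\ell(f(X_i),Y_i)$.

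For general losses we use two conditions.
\begin{itemize}
\item[(A)] For every $P\in\cP$, $\sup_{f\in\cF}|\wh L_k(f)-L(f,P)|\to0$ almost surely.
\item[(B)] Either $\cY$ is finite, or the following holds. There is a concave continuous $\eta:\R^+\to\R^+$ with $\eta(0)=0$ and
$$
|\ell(f(x),y)-\ell(f(x),y')|\le\eta(\ell(y,y'))
$$
for all $f,x,y,y'$. Moreover, there are measurable maps $q_r:\cY\to\cY$ with at most $2^r$ values such that $\E\,\ell(Y,q_r(Y))\to0$ for each $P\in\cP$.
\end{itemize}
Condition (A) and the inequality in (B) are those of \cite{Rag07}. The maps $q_r$ exist whenever $\cY\subseteq\R$, $\ell$ is continuous and vanishes on the diagonal, and $\E\,\ell(Y,y_0)<\infty$ on $\cP$ for some $y_0$. Indeed, let $q_r(y)$ be the best of the first $2^r$ terms of a dense sequence starting at $y_0$, and use dominated convergence.

For the two-sided bounds we take $\cY=[-1,1]$ and $\ell(u,y)=|u-y|$. Unless stated otherwise, $\cP$ then consists of \emph{all} distributions on $\cX\times\cY_0$, for a label alphabet $\{-1,1\}\subseteq\cY_0\subseteq[-1,1]$. Conditions (A) and (B) are not assumed there. When $Y\in\{-1,1\}$, we have
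\begin{equation}
L(f,P)=1-\E[f(X)Y].
\label{eq:linear}
\end{equation}

Three parameters of $\cF$ will appear. With $\eps_1,\eps_2,\ldots$ independent uniform signs, the first is
$$
\Rad_k=\Rad_k(\cF)=\sup_{x_1,\ldots,x_k}\E\sup_{f\in\cF}\frac1k\sum_{j=1}^k\eps_jf(x_j),
$$
where points may be repeated. The second is
$$
e_B=\sup_\mu\ \inf_{\cG\subseteq\cF,\,|\cG|\le2^B}\ \sup_{f\in\cF}\ \min_{g\in\cG}\|f-g\|_{L_1(\mu)},
$$
where $\mu$ ranges over finitely supported distributions on $\cX$. The third is
$$
\kappa=\frac{\sup_{f,g,x,x'}|(f-g)(x)-(f-g)(x')|}{\sup_{f,g,x}|(f-g)(x)|}\in[0,2].
$$
We have $\kappa\ge1$ if all hypotheses agree at some point. We also have $\kappa\ge1$ for every class of $\{-1,1\}$-valued functions other than the pair of constants.

We use symmetrization, contraction and Sudakov's minoration in their standard forms \cite{LT91}, as well as Khintchine's inequality $\E|\eps_1+\cdots+\eps_r|\ge\sqrt{r/2}$ \cite{Sza76}.

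\section{The results}
\label{sec:results}

The schemes in this section rely on one observation. Since $\E\inf_f\wh L_k(f)\le L^*(\cF,P)$, any $\wh f\in\cF$ with $\E[\wh L_k(\wh f)-\inf_f\wh L_k(f)]\le\gamma$ satisfies
\begin{equation}
\E L(\wh f,P)-L^*(\cF,P)\le\gamma+\E\sup_{f\in\cF}[L(f,P)-\wh L_k(f)].
\label{eq:erm}
\end{equation}
For the absolute loss, the last term is at most $2\Rad_k$ by symmetrization and contraction.

\begin{theorem}\label{thm:zero}
Assume (A), and let $B_n\to\infty$ arbitrarily slowly.
(a) There are informed $(n,B_n)$-schemes with
$$
\lim_{n\to\infty}\E L(\wh f_n,P)=L^*(\cF,P)\qquad\text{for every }P\in\cP.
$$
(b) If (B) also holds, the schemes can be taken blind.
\end{theorem}

\begin{IEEEproof}
Let $N_i=\sup_f|\ell(f(X_i),Y_i)-L(f,P)|$. Condition (A) forces $N_k/k\to0$ almost surely, so $\E N_1<\infty$ by the Borel--Cantelli lemma. The supremum in (A) is at most $k^{-1}\sum_{i\le k}N_i$, so it is uniformly integrable. Hence the last term of (\ref{eq:erm}) tends to zero.

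(a) The encoder names the empirically best of the first $2^{B_n}$ members of $\cF$. Any fixed $f$ is eventually among them, and then $\E\wh L_n(\wh f_n)\le L(f,P)$. Thus $\limsup_n\E L(\wh f_n,P)\le L(f,P)$ for every $f\in\cF$.

(b) Put $k=r=\min(n,\lfloor\sqrt{B_n}\rfloor)$. The encoder sends $q_r(Y_1),\ldots,q_r(Y_k)$, and the learner minimizes the empirical risk on these $k$ quantized pairs to within $1/k$. As in \cite{Rag07}, quantization changes every empirical risk by at most $k^{-1}\sum_{i\le k}\eta(\ell(Y_i,q_r(Y_i)))$. By Jensen's inequality, (\ref{eq:erm}) applies with
$$
\gamma=2\eta\big(\E\,\ell(Y,q_r(Y))\big)+1/k\to0 .
$$
If $\cY$ is finite, the $k$ labels are sent exactly once $2^r\ge|\cY|$.
\end{IEEEproof}

From now on the loss is the absolute loss. We need some properties of worst-case Rademacher averages. The Euclidean norm is denoted by $|\cdot|$.

\begin{lemma}\label{lm:rad}
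For any uniformly bounded class of real functions:
\begin{itemize}
\item[(i)] $k\Rad_k$ is nondecreasing and subadditive in $k$;
\item[(ii)] $\Rad_{rk}\ge\Rad_k/\sqrt{2r}$ for positive integers $r$, and $\Rad_k\le4\sqrt{n/k}\,\Rad_n$ for $k\le n$;
\item[(iii)] for all $x_1,\ldots,x_k$ and all $a\in\R^k$,
$$
\E\sup_f\sum_{j=1}^ka_j\eps_jf(x_j)\le|a|\sqrt{8k}\,\Rad_k .
$$
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Part (i) follows from Jensen's inequality and subadditivity of the supremum.

Call the left side of (iii) $M(a)$. It is positively homogeneous. It is also even and convex in each $a_j$, hence nondecreasing in $|a_j|$. Repeat $x_j$ exactly $r_j$ times, and put $N=\sum_jr_j$. The sum of the $r_j$ signs attached to $x_j$ is distributed as $\eps_j$ times an independent magnitude of mean at least $\sqrt{r_j/2}$. Averaging over the magnitudes gives
\begin{equation}
N\Rad_N\ge M\big(\sqrt{r_1/2},\ldots,\sqrt{r_k/2}\big).
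\label{eq:repeat}
\end{equation}
Taking all $r_j=r$ proves the first claim of (ii). For the second, take $r=\lceil n/k\rceil\le2n/k$ and note that $\Rad_{rk}\le2\Rad_n$ by (i).

For (iii), let $a\ne0$ and $r_j=\lceil ka_j^2/|a|^2\rceil$. Then $N\le2k$, so (i) and (\ref{eq:repeat}) give $2k\Rad_k\ge\sqrt{k/2}\,M(a)/|a|$.
\end{IEEEproof}

We can now determine the minimax excess risk in the model of \cite{Rag07}. The proof combines three known devices: empirical covers \cite{BK96}, packing \cite{BI91}, and the random-sign lower bound for learners confined to $\cF$ \cite{Sri12}.

\begin{theorem}\label{thm:informed}
For all $n$ and $B$,
$$
\Rad_n/8\le\delta_n(\infty)\le\delta_n(B)\le2\Rad_n+e_B .
$$
If the hypotheses take their values in $\cY_0$, then also $\delta_n(B)\ge e_{B+1}/4$.
\end{theorem}

\begin{IEEEproof}
Fix $\gamma>e_B$. Both terminals know the empirical distribution $\mu_n$ of $X^n$. They can therefore agree on a $\gamma$-net $\cG\subseteq\cF$ in $L_1(\mu_n)$ with at most $2^B$ members. The encoder names the member with least empirical risk. The upper bound follows from (\ref{eq:erm}).

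Each converse below bounds a Bayes risk, so we may fix the shared randomness. Let $N=8n$, fix $x_1,\ldots,x_N$, and draw signs $\eps_1,\ldots,\eps_N$. Let $(X,Y)=(x_I,\eps_I)$ with $I$ uniform. Given the set of at most $n$ sampled indices, $\wh f_n$ is independent of the other signs. Hence $\E\sum_j\eps_j\wh f_n(x_j)\le n\Rad_n$. Using (\ref{eq:linear}), optimizing over the points, and applying Lemma~\ref{lm:rad}(ii), we get
$$
\delta_n(\infty)\ge\Rad_{8n}-\Rad_n/8\ge\Rad_n/8 .
$$

Finally, let $0<\gamma<e_{B+1}$. For some $\mu$, greedy selection gives $2^{B+1}$ hypotheses at pairwise $L_1(\mu)$ distance more than $\gamma$. Draw $f$ uniformly among them, and let $X\sim\mu$ and $Y=f(X)$. Then $L^*=0$, and $X^n$ is independent of $f$. Given $X^n$, the learner has at most $2^B$ possible outputs, and each is within $\gamma/2$ of at most one candidate. The expected risk is therefore at least $\gamma/4$.
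\end{IEEEproof}

\begin{corollary}\label{cor:rate}
For every class, $e_B\le C\Rad_B$. Consequently, for $1/n\le R\le1$,
$$
\Rad_n/8\le\delta_n(nR)\le C\Rad_n/\sqrt R .
$$
\end{corollary}

\begin{IEEEproof}
Suppose $8\Rad_B<\gamma<e_B$. Take $\mu$ and $2^B$ hypotheses at pairwise $L_1(\mu)$ distance more than $\gamma$. For the empirical distribution $\mu_B$ of $B$ draws from $\mu$, symmetrization and contraction give
$$
\E\sup_{f,g}\big[\|f-g\|_{L_1(\mu)}-\|f-g\|_{L_1(\mu_B)}\big]\le4\Rad_B .
$$
So on some $x_1,\ldots,x_B$ their value vectors are $\gamma\sqrt B/2$ apart in Euclidean norm. For a standard Gaussian vector $\xi$, Sudakov's minoration gives $\E\sup_f\sum_j\xi_jf(x_j)\ge c\gamma B$. Conditioning on the $|\xi_j|$, Lemma~\ref{lm:rad}(iii) bounds the same quantity by $\sqrt8\,B\Rad_B$. Thus $e_B\le C\Rad_B$. Now apply Theorem~\ref{thm:informed} and Lemma~\ref{lm:rad}(ii).
\end{IEEEproof}

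Counting messages cannot give the converse for blind encoders, since that argument applies equally to informed ones. We use the following lemma instead. Its bound does not involve $n$.

\begin{lemma}\label{lm:posterior}
Let $\theta$ be uniform on $[-\frac12,\frac12]^k$. Given $\theta$, let $(K_i,S_i,Y_i)$, $i\le n$, be i.i.d.\ on $\{1,\ldots,k\}\times\{-1,1\}^2$ with mass function
$$
p_\theta(j,s,y)=\frac{1+\theta_jsy}{4k}.
$$
Let $J$ be a function of $Y^n$ with at most $2^B$ values, and put $W=(J,K^n,S^n)$. On an enlarged probability space there is a random vector $U\in\R^k$ such that
\begin{itemize}
\item[(i)] $\E[U|W]=\E[\theta|W]$;
\item[(ii)] the law of $U$ is invariant under sign changes of its coordinates;
\item[(iii)] $\E|U|^2\le B/8$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $A$ be a uniformly random subset of $\{1,\ldots,n\}$, independent of $\theta$. Given $(\theta,A)$, draw the triples independently, from $p_0$ if $i\in A$ and from $p_{2\theta}$ if $i\notin A$. Since $p_\theta=\frac12p_0+\frac12p_{2\theta}$, they have the required law. Put
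$$
V=\big(\theta,A,K^n,(S_i)_{i\notin A}\big),\qquad u_i=\E[Y_i|V,J],
$$
and define
$$
U_j=\Big(\frac14-\theta_j^2\Big)\sum_{i\in A:\,K_i=j}S_iu_i .
$$

Given $V$, the $S_i$ with $i\in A$ are independent uniform signs. They are independent of $Y^n$, and hence of $J$. This proves (ii), and it also gives
$$
\E|U|^2\le\frac1{16}\,\E\sum_{i\in A}u_i^2 .
$$
Given $V=v$, the $Y_i$ with $i\in A$ are independent uniform signs as well. With information in nats, Pinsker's inequality and independence yield
$$
\sum_{i\in A}\E[u_i^2|V=v]\le2\sum_{i\in A}I(Y_i;J|V=v)\le2B\ln2 .
$$
This proves (iii).

For (i), fix a real function $\phi$ of $W$. The map $G(\theta)=\E[\phi(W)|\theta]$ is a polynomial. If the triples in $A$ are drawn from $p_{2t}$ in place of $p_0$, the overall law of each triple becomes $p_{\theta+t}$. Therefore, for small $t\in\R^k$,
$$
G(\theta+t)=\E\Big[\phi(W)\prod_{i\in A}(1+2t_{K_i}S_iY_i)\,\Big|\,\theta\Big].
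$$
Differentiating at $t=0$,
$$
\partial_jG(\theta)=2\,\E\Big[\phi(W)\sum_{i\in A:\,K_i=j}S_iY_i\,\Big|\,\theta\Big].
$$
Here $Y_i$ may be replaced by $u_i$, because $W$ is a function of $(V,J,S^n)$ and $\E[Y_i|V,J,S^n]=u_i$. The function $\frac12(\frac14-\theta_j^2)$ has derivative $-\theta_j$ and vanishes at $\theta_j=\pm\frac12$. Integration by parts now gives
$$
\E[\theta_j\phi(W)]=\E\Big[\frac12\Big(\frac14-\theta_j^2\Big)\partial_jG(\theta)\Big]=\E[U_j\phi(W)],
$$
which is (i).
\end{IEEEproof}

\begin{theorem}\label{thm:blind}
Let $\cY_0=\{-1,1\}$. For every class $\cF$ of functions into $[-1,1]$ and all $n$ and $B$,
$$
\frac{\kappa}{640}\,\Rad_{\min(n,B)}\le\bd_n(B)\le2\Rad_{\min(n,B)} .
$$
\end{theorem}

\begin{IEEEproof}
For the upper bound, send the first $\min(n,B)$ labels and use (\ref{eq:erm}). Theorem~\ref{thm:informed} gives $\bd_n(B)\ge\Rad_n/8$. It remains to prove that $\bd_n(B)\ge\kappa\Rad_B/640$ for every $n$.

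Let $\Rad^0_k$ be the worst-case Rademacher complexity of the functions $(x,x')\mapsto\frac12(f(x)-f(x'))$, $f\in\cF$. Fix $k$ pairs $(x_j,x_j')$, and put
$$
t_j(f)=\frac{f(x_j)-f(x_j')}2,\qquad \Psi(v)=\sup_{f\in\cF}\langle v,t(f)\rangle .
$$
In the model of Lemma~\ref{lm:posterior}, let $X_i=x_{K_i}$ if $S_i=1$, and $X_i=x'_{K_i}$ otherwise. By (\ref{eq:linear}), the risk of $f$ given $\theta$ is $1-\langle\theta,t(f)\rangle/k$. The Bayes excess risk of a scheme is thus
$$
\frac1k\big[\E\Psi(\theta)-\E\langle\theta,t(\wh f_n)\rangle\big].
$$
Since $\E|\theta_j|=\frac14$, Jensen's inequality gives $\E\Psi(\theta)\ge\frac14\E\Psi(\eps)$. Once the shared randomness is fixed, the output of a blind scheme is a function of $W$. Hence
\begin{align*}
\E\langle\theta,t(\wh f_n)\rangle&\stackrel{\rm(a)}{=}\E\langle U,t(\wh f_n)\rangle\le\E\Psi(U)\\
&\stackrel{\rm(b)}{\le}\sqrt{8k}\,\Rad_k^0\,\E|U|\stackrel{\rm(c)}{\le}\sqrt{kB}\,\Rad^0_k .
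\end{align*}
Steps (a) and (c) use parts (i) and (iii) of Lemma~\ref{lm:posterior}. Step (b) uses part (ii) together with Lemma~\ref{lm:rad}(iii). Optimizing over the pairs,
$$
\bd_n(B)\ge\Big(\frac14-\sqrt{B/k}\Big)\Rad_k^0 .
$$
With $k=64B$, Lemma~\ref{lm:rad}(ii) gives $\bd_n(B)\ge\Rad^0_B/91$.

It remains to compare $\Rad^0_B$ with $\Rad_B$. Let $\omega$ be the denominator in the definition of $\kappa$. Writing $f(x)=(f(x)-f(x_0))+f(x_0)$ for a fixed $x_0$, we obtain
$$
\Rad_B\le2\Rad_B^0+\frac{\omega}{2\sqrt B}.
$$
Also $\Rad^0_1=\kappa\omega/4$, so $\Rad_B^0\ge\kappa\omega/(4\sqrt{2B})$. Together these give $\kappa\Rad_B\le(2\kappa+2\sqrt2)\Rad^0_B\le7\Rad_B^0$. Since $7\cdot91<640$, the theorem follows.
\end{IEEEproof}

\begin{remark}
Some nondegeneracy factor such as $\kappa$ is necessary. If $\cF$ consists of constants, a blind encoder can run the scheme of Theorem~\ref{thm:informed}, and then $e_B\le2^{1-B}$.
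\end{remark}

\begin{remark}\label{rem:real}
The lower bound persists for $\cY_0=[-1,1]$. For $B\ge2$, quantize as many labels as possible to $\lceil\log_2B\rceil$ bits each. Then (\ref{eq:erm}) and Lemma~\ref{lm:rad}(ii) give $\bd_n(B)\le C\sqrt{\log_2B}\,\Rad_{\min(n,B)}+2/B$.
\end{remark}

\section{Example: binary classification}
\label{sec:example}

Let labels and hypotheses take values in $\{-1,1\}$. In this section the risk is the probability of error, which is half the absolute loss. Suppose $\cF$ has finite VC dimension $d\ge2$. Then $\kappa\ge1$, $\Rad_k\asymp\min(1,\sqrt{d/k})$, and $e_B\le C2^{-B/d}$ \cite{Hau95,DGL96}. For $d\le B\le n$, Theorems~\ref{thm:informed} and~\ref{thm:blind} give
$$
\delta_n(B)\le C\big(\sqrt{d/n}+2^{-B/d}\big),\qquad\bd_n(B)\asymp\sqrt{d/B}.
$$
To match the uncompressed order of risk, an informed encoder needs only $O(d\log(en/d))$ bits, whereas a blind one needs a positive rate.

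We next ask what a given positive rate costs. Let $h$ be the binary entropy function in bits. For $0<R<1$, define $D(R)\in(0,\frac12)$ by $h(D(R))=1-R$. This is ${\mathbb D}_{Y|X}(R,\cP)$ for the family of all distributions, so the penalty in (\ref{eq:old}) is $2D(R)$. The converse below needs the following testing bound, proved in the Appendix. It is a counterpart, for local alternatives, of the Fisher information bounds of \cite{AB90}. We write $\Phi$ for the standard normal distribution function.

\begin{lemma}\label{lm:test}
Let $\mu$ be a distribution on a finite set $\cX$. Let $a,a':\cX\to\R$ have $\mu$-mean zero, and put $\Delta=\|a-a'\|_{L_2(\mu)}$. Suppose $X\sim\mu$, and $\E[Y|X]$ is either $a(X)/\sqrt n$ or $a'(X)/\sqrt n$. Uniformly over blind encoders of rate $R$, the two error probabilities of any test based on $(X^n,J)$ have average at least
$$
\Phi\big(-(1-2D(R))\Delta/2\big)-o(1).
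$$
\end{lemma}

\begin{theorem}\label{thm:factor}
For every class $\cF$ as above and every $0<R<1$,
$$
\limsup_{n\to\infty}\frac{\bd_n(nR)}{\delta_n(\infty)}\le\frac1{1-2D(R)} .
$$
No smaller factor holds for all classes. If $|\cX|=d$ and $\cF=\{-1,1\}^\cX$, then
$$
\liminf_{n\to\infty}\frac{\bd_n(nR)}{\delta_n(\infty)}\ge\frac{1-C/\sqrt d}{1-2D(R)} .
$$
\end{theorem}

\begin{IEEEproof}
Fix $D\in(D(R),\frac12)$. We simulate a binary symmetric channel as in \cite{BSST02}. The terminals share an infinite list of independent uniform words in $\{-1,1\}^n$. The encoder draws $M\sim{\rm Binomial}(n,D)$ and finds the first word at Hamming distance $M$ from $Y^n$. Given the sample, this word is distributed as $Y^n$ with independent flips of probability $D$. Given $M$, its index is geometric with mean $2^n/\binom nM$. Since $1-h(D)<R$, the index fits into $nR$ bits except with exponentially small probability.

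Flipping labels changes every risk $L$ into $D+(1-2D)L$, as in \cite{AL88}. Applying a nearly minimax uncompressed learner to the flipped sample therefore gives
$$
\bd_n(nR)\le\frac{\delta_n(\infty)}{1-2D}+o(n^{-1/2}).
$$
As $\delta_n(\infty)\ge c/\sqrt n$, letting $D\downarrow D(R)$ proves the first claim.

For the second, let $\cX=\{0,\ldots,d-1\}$ and $c_*=\max_{z>0}z\Phi(-z)$. This constant is due to Kontorovich and Pinelis \cite{KP19}. We first verify that
\begin{equation}
\sqrt n\,\delta_n(\infty)\le c_*\sqrt d+o(1).
\label{eq:majority}
\end{equation}
Take a majority vote at each $x$. Let $Y1\{X=x\}$ have mean $\pm v$, with $v\ge0$, and variance $\sigma^2\le P(X=x)$. The point $x$ contributes to the excess risk $v$ times the probability of a wrong vote, which is zero if $\sigma=0$. Otherwise put $z=\sqrt n\,v/\sigma$. That probability is at most $z^{-2}$ by Chebyshev's inequality, and at most $\Phi(-z)+C/(\sigma\sqrt n)$ by the Berry--Esseen theorem. Use the first bound if $z>n^{1/4}$ and the second otherwise. Then $\sqrt n$ times the contribution is at most $c_*\sigma+Cn^{-1/4}$. Summing over $x$ and using the Cauchy--Schwarz inequality gives (\ref{eq:majority}).

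Now let $\mu$ give mass $\beta=d^{-1/2}$ to $0$ and mass $w=(1-\beta)/(d-1)$ to each other point. For $\alpha>0$ and uniform signs $\eps_x$, put
$$
a(x)=\alpha\eps_x\quad(x\ge1),\qquad a(0)=-\frac{\alpha w}{\beta}\sum_{x\ge1}\eps_x ,
$$
and let $\E[Y|X]=a(X)/\sqrt n$ for large $n$. Each such $a$ has mean zero. Changing one sign moves it by $\Delta=2\alpha\sqrt{w(1+w/\beta)}$. The event $\wh f_n(x)\ne\eps_x$ costs $w\alpha/\sqrt n$ in excess risk. Applying Lemma~\ref{lm:test} to each sign with the others fixed,
$$
\liminf_{n\to\infty}\sqrt n\,\bd_n(nR)\ge(1-\beta)\,\alpha\,\Phi\big(-(1-2D(R))\Delta/2\big).
$$
The maximum of the right side over $\alpha$ is
$$
\frac{(1-\beta)c_*}{(1-2D(R))\sqrt{w(1+w/\beta)}}\ge\frac{(1-C/\sqrt d)\,c_*\sqrt d}{1-2D(R)} .
$$
Comparison with (\ref{eq:majority}) completes the proof.
\end{IEEEproof}

The distributions in these converses are very noisy. When the best hypothesis is accurate, a blind encoder can do much better than sending labels. If $L^*\le\nu$, then $B$ raw labels give the usual term $\sqrt{\nu d/B}$. Parities of labels reduce it to $\nu\sqrt{d/B}$, up to a logarithm. The use of parities to detect small Hamming distances is taken from \cite{KOR00}.

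\begin{theorem}\label{thm:noise}
Let $n\ge d\ge3$, $0<\nu\le\frac14$, and $\cP=\{P:L^*(\cF,P)\le\nu\}$. Put $H=d\ln(en/d)$ and $C_0=4096$. If $C_0H\le B\le n$, then
\begin{align*}
\bd_n(B)&\le C\big(\nu\sqrt{H/B}+\sqrt{\nu H/n}+H/n\big),\\
\bd_n(B)&\ge c\big(\nu\sqrt{d/B}+\sqrt{\nu d/n}+d/n\big).
\end{align*}
\end{theorem}

\begin{IEEEproof}
Let $m=\min(B,\lceil\nu n+C_0H\rceil)$, and let $k$ be the largest odd integer not exceeding $\min(n/m,1/(4\nu))$. Then $1/k\le3(m/n+4\nu)$. Form disjoint blocks $Q_1,\ldots,Q_m$ of $k$ indices each. The encoder sends the product of the labels in each block. The learner maximizes over $\cF$ the statistic
$$
\wh\Gamma(f)=\frac1m\sum_{j=1}^m\prod_{i\in Q_j}Y_if(X_i),
$$
whose mean is $\Gamma(f)=(1-2L(f,P))^k$.

Let $Z=\sup_f|\wh\Gamma(f)-\Gamma(f)|$. By Sauer's lemma, $\cF$ has at most $e^H$ restrictions to $X^n$. Symmetrization over the blocks then gives $\E Z\le4\sqrt{H/m}\le\frac1{16}$. By the bounded differences inequality,
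$$
\Pr\big(Z>\tfrac18\big)\le e^{-m/512}\le e^{-H}\le H/n .
$$
We have $\sup_f\Gamma(f)\ge1-2k\nu\ge\frac12$. So if $Z\le\frac18$, then $\Gamma(\wh f_n)\ge\sup_f\Gamma(f)-2Z\ge\frac14$. Since $k$ is odd and $t^{1/k}$ has slope at most $4/k$ on $[\frac14,1]$, the excess risk is then at most $4Z/k$. Altogether,
$$
\bd_n(B)\le C(\nu+m/n)\sqrt{H/m}+H/n .
$$
Substituting the value of $m$ gives the upper bound.

The lower bound $c(\sqrt{\nu d/n}+d/n)$ holds even without compression \cite[Ch.~14]{DGL96}. For the remaining term, let $\cF$ shatter $x_0,\ldots,x_{d-1}$, and let $P'$ be any distribution on $\{x_1,\ldots,x_{d-1}\}\times\{-1,1\}$. Using shared randomness, the terminals can replace each pair of a $P'$-sample by $(x_0,1)$ with probability $1-2\nu$. The resulting distribution $P$ lies in $\cP$. Moreover, the excess risk of any $f$ under $P$ is at least $2\nu$ times its excess risk under $P'$. Theorem~\ref{thm:blind}, applied to the class of all classifiers on $d-1\ge2$ points, now gives $\bd_n(B)\ge c\nu\sqrt{d/B}$.
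\end{IEEEproof}

\section{Discussion and future work}
\label{sec:discussion}

The distortion with which labels can be reproduced places no floor under the excess risk. For the absolute loss, an informed encoder is limited by the entropy numbers of the hypothesis class, and a blind encoder by its Rademacher complexity at sample size $B$. The distortion-rate function of (\ref{eq:old}) survives in classification as the sharp class-independent factor of Theorem~\ref{thm:factor}.

Theorem~\ref{thm:zero} covers general losses, but our two-sided bounds concern only the absolute loss and the probability of error. Curved losses admit faster rates and call for a different complexity measure. Lemma~\ref{lm:posterior} does not refer to the loss and may be useful there. We have not closed the logarithmic gaps in Remark~\ref{rem:real} and Theorem~\ref{thm:noise}. We also do not know whether the factor in Theorem~\ref{thm:factor} is attained without shared randomness. Finally, it would be interesting to decide whether Theorem~\ref{thm:blind} holds for interactive protocols, as the one-parameter bound of \cite{HLPS19} does.

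\appendix

We prove Lemma~\ref{lm:test}. Fix the shared randomness. Under both hypotheses $Y^n$ is uniform. Under the first, given $Y^n$, the $X_i$ are independent with $\mu$-densities $1+Y_ia/\sqrt n$; under the second, $a'$ replaces $a$. We reveal a few labels to the tester so that the others become nearly independent given the message. This device is due to Montanari \cite{Mon08} and to Raghavendra and Tan \cite{RT12}.

Let $T=\lceil\sqrt n\rceil$. Draw $\tau$ uniformly from $\{0,\ldots,T-1\}$ and $I_1,I_2,\ldots$ uniformly from $\{1,\ldots,n\}$, all independently. Give the tester
$$
J'=(J,\tau,I_1,\ldots,I_\tau,Y_{I_1},\ldots,Y_{I_\tau}),
$$
which has the same law under both hypotheses. Put $u_i=\E[Y_i|J']$ and $r=n^{-1}\sum_iu_i^2$.

First we bound $\E r$. The function
$$
\psi(t)=1-h\Big(\frac{1-\sqrt t}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{t^j}{2j(2j-1)}
$$
is convex and increasing on $[0,1]$. With information in bits,
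$$
n\psi(\E r)\le\sum_iI(Y_i;J')\le I(Y^n;J')\le nR+T .
$$
Hence $\E r\le(1-2D(R))^2+o(1)$.

Next we compare the law of $X^n$ given $J'$ with a product law. The entropies, in nats,
$$
H_t=H(Y_{I_{t+1}}\mid J,I_1,\ldots,I_{t+1},Y_{I_1},\ldots,Y_{I_t})
$$
are nonincreasing in $t$ and lie in $[0,\ln2]$. On the event $\tau=t$, condition on $J'$ and on $I_{t+1},\ldots,I_{t+k}$. The expected divergence between the joint law of the $k$ corresponding labels and the product of its marginals is $\sum_{l=0}^{k-1}(H_t-H_{t+l})$. Its average over $t$ telescopes to at most $k^2/(2T)$. Write $Y_S=\prod_{i\in S}Y_i$ and $u_S=\prod_{i\in S}u_i$. Each $k$-set arises from $k!$ of the $n^k$ index tuples, so Pinsker's inequality gives
$$
\E\sum_{|S|=k}\big(\E[Y_S|J']-u_S\big)^2\le\frac{n^k}{k!}\cdot\frac{k^2}T .
$$
Under the first hypothesis, the $\mu^n$-density of $X^n$ given $J'$ is
$$
\sum_S\E[Y_S|J']\prod_{i\in S}\frac{a(x_i)}{\sqrt n}.
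$$
These products are orthogonal in $L_2(\mu^n)$ because $a$ has mean zero. The expected squared $L_2(\mu^n)$ distance from this density to $\prod_i(1+u_ia(x_i)/\sqrt n)$ is therefore at most
$$
\frac1T\sum_{k\ge1}\frac{k^2\|a\|_{L_2(\mu)}^{2k}}{k!}=o(1).
$$
The same holds for $a'$. Replacing both laws by the product laws thus changes the error probabilities by $o(1)$.

Finally, fix $J'$, and let $\Lambda$ be the log-likelihood ratio of the first product law to the second. Under the second law, $\Lambda$ is a sum of independent terms of size $O(n^{-1/2})$. Its mean is $-r\Delta^2/2+O(n^{-1/2})$ and its variance is $r\Delta^2+O(n^{-1/2})$. The least average error probability is $\frac12\E\min(1,e^\Lambda)$. By the central limit theorem, it equals $\Phi(-\Delta\sqrt r/2)+o(1)$ along any sequence on which $r$ converges. Since $r\in[0,1]$, this estimate is uniform in $(u_i)$. The function $r\mapsto\Phi(-\Delta\sqrt r/2)$ is convex and nonincreasing, so Jensen's inequality and the bound on $\E r$ prove the lemma.

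\end{document}
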